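# Exact Invariance to Node Identifiers through Self-Scored Canonization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node identifiers (IDs) make Graph Neural Networks (GNNs) universal, but the resulting predictions change when the IDs are redrawn. Bechler-Speicher et al. asked for models that keep the expressive power of IDs and are invariant to them by design. We give such a construction for finite-precision networks on graphs of a given size. It wraps an arbitrary network, calls it polynomially many times, and uses one frozen random bank. With high probability over the bank, the model is exactly invariant for all weights, graphs and IDs simultaneously. It computes a canonical form of every graph whose inequivalent node markings the base network separates in expectation by an inverse-polynomial margin.

We also prove a converse. If a black-box method preserves unanimous predictions and has at most a fifth of the worst-case variance of plain averaging on a graph, then that graph can be canonized with polynomial overhead. For polynomial-size circuits and any graph class with arbitrary node features, it follows that four abilities are equivalent: separating all graphs in expectation with inverse-polynomial margin, learning to separate each pair from statistical queries, beating averaging in this sense, and graph canonization.

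## 1 Introduction

Message-passing GNNs distinguish no more graphs than the 1-Weisfeiler-Leman (WL) test (Xu et al., 2019; Morris et al., 2019). Unique node IDs remove this limit (Loukas, 2020), and the usual way to supply them is Random Node Initialization (RNI) (Sato et al., 2021; Abboud et al., 2021). A network with RNI is invariant in distribution, but two runs on one graph may disagree.

Bechler-Speicher et al. (2025) observed that trained networks do disagree in this way, and proposed the ICON regularizer to reduce the effect. They also showed that invariance on one set of graphs need not carry over to another. They left open how to benefit from IDs in a model that is invariant *by design*, which we take to mean for every choice of weights.

The obvious attempts fail. Averaging $T$ runs leaves a variance of order $1/T$. Rounding the average fails whenever the mean is close to a rounding boundary. A random boundary is unlikely to be close to one given mean, but there are exponentially many graphs and weights. Freezing the random IDs does not help by itself, since assigning them to nodes requires a node order.

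Our solution is to let the network propose relabeled copies of the input graph, and to **score each proposal by running the network on the proposal itself**, with frozen IDs. This score does not depend on how the input was labeled. Moreover, a copy with a high score is proposed from every labeling of the input. The set of high-scoring copies is therefore computed exactly, however close a score is to the threshold.

**Main Contributions:** For finite-precision networks on $n$-node graphs, we prove the following.

1. With high probability over a frozen bank, any network can be wrapped at polynomial cost into a model that is exactly ID-invariant for all weights and graphs. The model canonizes every graph whose node markings the network separates in expectation with inverse-polynomial margin (Theorems 4.2 and 4.4).
2. A black-box method that preserves unanimous predictions cannot beat the worst-case variance of averaging by a factor of five on a graph, unless it lets us canonize that graph (Theorems 3.3 and 4.2).
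3. For polynomial-size circuits, on any graph class with arbitrary node features, separation in expectation and statistical-query learning with resampled IDs are both equivalent to canonization (Theorem 4.5).
4. Given a fixed random table, or under a standard derandomization assumption, one canonization algorithm is polynomially competitive with every other on each individual graph (Theorem 6.1).

We do not give a polynomial-time canonization of all graphs. On a graph that it cannot canonize, our model falls back on a GNN without IDs. The polynomial overhead is large, and we make no empirical claims.

## 2 Related work

### 2.1 Node identifiers in GNNs

The universality of RNI concerns suitably chosen weights and holds with high probability over the IDs (Abboud et al., 2021). Soeteman et al. (2026) study exact invariance. They show that sum-aggregation GNNs with arbitrary combination functions express all strongly local queries invariantly. They also show that continuous networks with strictly positive or negative outputs gain nothing from IDs. Their constructions use specially chosen functions. Our guarantee covers all weights, and our model contains discrete steps.

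### 2.2 Invariant neural networks

Relational pooling averages over all node orders (Murphy et al., 2019). Frame averaging uses fewer orders, but must be given an equivariant frame (Puny et al., 2022). Learned canonicalization relies on an equivariant network or on minimization over the group (Kaba et al., 2023). Other work designs canonical forms for particular graph classes (Hordan et al., 2026). Probabilistic symmetrization is invariant in expectation (Kim et al., 2023), and Tahmasebi and Weber (2026) study the query cost of symmetrizing a frozen model. To our knowledge, no earlier method obtains exact invariance from an arbitrary learned node ordering at polynomial cost.

### 2.3 Canonization and replicability

The closest result is due to Gurevich (1997), who turns an *exact* complete graph invariant into a canonical form by marking nodes one at a time. See Fortnow and Grochow (2011) for the relations among isomorphism tests, invariants and canonical forms. We use Gurevich's marking scheme, but start from quantities that can only be estimated.

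Several other tools are borrowed. Randomly shifted rounding is from Saks and Zhou (1999). Impagliazzo et al. (2022) use random thresholds to make statistical queries and heavy hitters replicable, at a cost polynomial in the inverse failure probability. Fixing randomness by a union bound is from Adleman (1978), comparing two independent runs appears in Benjamini et al. (2005), and searching over programs is from Levin (1973).

Dixon et al. (2021) reduce several likely outputs to one, given a consistent estimator of probabilities. There, all runs receive the same input. Here they receive different copies of a graph, and self-scoring is the step that overcomes this. In other settings, consistency on all inputs can be exponentially expensive (Göös et al., 2025).

## 3 Beating averaging requires ordering the nodes

We first identify what a general method for invariance has to accomplish. All proofs are in Appendix A.

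**Preliminaries.** Let $\mathcal G=\mathcal G_{n,b}$ be the set of graphs on $[n]$ with a $b$-bit feature at each node, so $|\mathcal G|\le 2^{n^2+nb}$. For a permutation $\pi$, the graph $\pi G$ is obtained by renaming each node $v$ to $\pi(v)$. We call it a *copy* of $G$.

An *ID assignment* is a pair $I=(\pi,r)$, where $r$ is a bit string with $n$ blocks. Node $v$ receives the number $\pi(v)$ and block $\pi(v)$ of $r$. In a random assignment, $\pi$ is uniform and $r$ is drawn independently from a fixed distribution. Finite-precision RNI is the case of independent, identically distributed blocks.

Following Bechler-Speicher et al., we call a GNN with IDs a *GNN-R*. It cannot see the original node names, so it has the form

$$f(G,I)=\phi(\pi G,r).$$

For node outputs, $f(G,I)_v=\phi(\pi G,r)_{\pi(v)}$. Conversely, every $\phi$ is realized by message passing with global pooling. One layer sums the one-hot IDs of neighbors, pooling assembles $(\pi G,r)$, and a feedforward network applies $\phi$. We therefore identify GNN-Rs with such maps and measure their *size* by Boolean circuit size. Weights range over a finite set $\Theta$.

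A GNN-R is *ID-invariant on $G$* if $f(G,I)$ is the same for all $I$. Its mean $\bar f(G)=\mathbb E_I f(G,I)$ is always the same on all copies of $G$.

**Definition 3.1 (Ordering network).** An *ordering network* is a GNN-R whose node outputs form a permutation $\sigma(G,I)$. Its *proposal* is the copy $C(G,I)=\sigma(G,I)\,G$, and its *invariance ratio* is

$$\rho(G)=\max_Z\ \Pr_I[C(G,I)=Z].$$

Any GNN-R with scalar node outputs gives an ordering network, by sorting and breaking ties by ID. The ratio is that of Bechler-Speicher et al., applied to the relabeled graph.

**Definition 3.2 (Black-box method).** A *black-box method with $T$ evaluations* is a GNN-R with oracle access to a binary-valued GNN-R $f$. It adaptively chooses ID assignments $I_1,\dots,I_T$ for its input graph, observes the values $f(G,I_j)$, and returns $Y\in[0,1]$. It is *faithful* if $Y=y$ whenever all observed values equal $y$.

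Averaging over random IDs, over a frame, or over a learned distribution of orders are all faithful methods. Plain averaging has $\operatorname{Var}Y\le 1/(4T)$. The expected ICON penalty on $Y$ equals $2\operatorname{Var}Y$.

**Theorem 3.3.** For every faithful black-box method with $T$ evaluations, there is an ordering network that simulates the method once and has the following property. If, on a graph $G$, the method satisfies $\operatorname{Var}Y\le 1/(20T)$ for every binary-valued $f$, then $\rho(G)\ge 1/(40T^4)$.

To prove Theorem 3.3, we give the method a network with independent random values on the copies of $G$. Two runs then behave independently unless they evaluate the same copy.

## 4 Theoretical analysis of exact invariance and expressivity

We now show that the weak ordering found in Theorem 3.3 is already enough for exact invariance.

**Definition 4.1 (Partial canonizer).** A *partial canonizer* is a map $\kappa:\mathcal G\to\mathcal G\cup\{\bot\}$ such that $\kappa(G)$ is a copy of $G$ or $\bot$, and $\kappa(\pi G)=\kappa(G)$ for all $\pi$ and $G$. It *resolves* $G$ if $\kappa(G)\ne\bot$. An algorithm *computes* $\kappa$ if it returns $\kappa(G)$ and, for resolved $G$, also an isomorphism to $\kappa(G)$ and the sets

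$$P_G(v)=\{\sigma(v):\sigma G=\kappa(G)\},\qquad v\in[n].$$

The decision to return $\bot$ must itself be invariant. A partial canonizer distinguishes each graph that it resolves from every non-isomorphic graph.

**Theorem 4.2 (Amplification).** Consider ordering networks with weights $\theta\in\Theta$ and ratios $\rho_\theta$. Let $\varepsilon,\delta\in(0,1]$, and draw a bank of

$$K=\left\lceil 32n^2\varepsilon^{-2}\ln\frac{4n^2|\Theta||\mathcal G|^2}{\delta}\right\rceil$$

independent ID assignments. With probability at least $1-\delta$, the following holds for every $\theta$. The algorithm of Section 5 computes a partial canonizer $\kappa_\theta$ using at most $K(1+4/\varepsilon)$ network evaluations, and $\kappa_\theta$ resolves every $G$ with $\rho_\theta(G)\ge\varepsilon$.

To prove Theorem 4.2, we define the accepted copies by their own scores, and show that the search finds all of them from every starting copy.

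A network trained with RNI need not produce a stable order. The next theorem requires only that its *means* be informative. We allow later queries to depend on earlier means, as they do during training.

**Definition 4.3 (Statistical test).** Let $1/\gamma$ be a positive integer. A *statistical test* with $Q$ queries and tolerance $\gamma$ is a family of GNN-Rs $f_a$ with values in $[0,1]$. The index $a$ is a list of fewer than $Q$ earlier answers, each a multiple of $\gamma$ in $[0,1]$. A list $(a_1,\dots,a_Q)$ is *valid* for $G$ if

$$|a_j-\bar f_{(a_1,\dots,a_{j-1})}(G)|\le\gamma\quad\text{for all } j.$$

The test *separates* two graphs if no list is valid for both.

For example, one network with values in $[0,1]^Q$ is a test. It separates any two graphs whose mean embeddings differ by more than $2\gamma$ in some coordinate.

For a tuple $s=(v_1,\dots,v_t)$ of distinct nodes, let $G_s$ be $G$ with an extra feature that equals $i$ at $v_i$ and $0$ elsewhere. A test is *complete on $G$* if, for every $s$ and all $u,v$ outside $s$, it separates $G_{su}$ from $G_{sv}$ unless they are isomorphic. This condition mentions only markings of $G$ itself.

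**Theorem 4.4 (From expectation to exact invariance).** Consider statistical tests with weights $\theta\in\Theta$, each with $Q$ queries and tolerance $\gamma$. There is an algorithm with a frozen random bank such that, with probability at least $1-\delta$ over the bank, the following holds for every $\theta$. The algorithm computes a partial canonizer $\kappa_\theta$ on $\mathcal G_{n,b}$ that resolves every graph on which the test with weights $\theta$ is complete. The number of network evaluations and the remaining work are polynomial in $n$, $b$, $Q$, $1/\gamma$, $\log|\Theta|$, $\log(1/\delta)$ and the network size.

To prove Theorem 4.4, we mark nodes one at a time according to rounded means. Some frozen choice of rounding offsets works for each graph. Theorem 4.2 lets us select such a choice invariantly.

We next compare these conditions with learning. The task for a pair $(G_0,G_1)$ is to predict a uniform bit $y$ from $(G_y,I)$ with random $I$. A *statistical-query learner* (Kearns, 1998) adaptively asks for expectations of $[0,1]$-valued GNN-Rs that also receive $y$. Each answer is a multiple of $\gamma/2$ in $[0,1]$ within $\gamma$ of the truth, where $1/\gamma\ge8$ is an integer. The learner then returns a binary GNN-R.

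It *learns the pair* if, with probability at least $1/2$ over its initial seed, every admissible sequence of answers leads to accuracy at least $2/3$. Gradient descent with resampled IDs is such a learner when its gradients are bounded and its guarantee tolerates these errors.

For an isomorphism-closed class $\mathcal C$ of graphs, let $\mathcal C_{n,b}$ contain its $n$-node members with arbitrary $b$-bit features.

**Theorem 4.5 (Equivalence).** The following statements are equivalent. Each is quantified over all $n$ and $b$, circuits may depend on $n$ and $b$, and polynomials are in $n+b$.

(a) A polynomial-size GNN-R with output coordinates in $[0,1]$ has means at inverse-polynomial $\ell_\infty$ distance on all non-isomorphic pairs in $\mathcal C_{n,b}$.

(b) A polynomial-size statistical-query learner with inverse-polynomial tolerance learns every non-isomorphic pair in $\mathcal C_{n,b}$.

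(c) A polynomial-size ordering network has inverse-polynomial invariance ratio throughout $\mathcal C_{n,b}$.

(d) A polynomial-size faithful black-box method with $T$ evaluations has variance at most $1/(20T)$ throughout $\mathcal C_{n,b}$, for every binary-valued network.

(e) A polynomial-size circuit maps each $G\in\mathcal C_{n,b}$ to a copy that depends only on the isomorphism class of $G$.

(f) A polynomial-size circuit computes a partial canonizer on all of $\mathcal G_{n,b}$ that resolves $\mathcal C_{n,b}$.

Thus, whenever random IDs let efficient networks separate an entire class in the sense of (a) or (b), exact invariance costs only a polynomial factor. The restriction on the learner in (b) matters to the proof. A learner that may store an individual example needs only an isomorphism test.

## 5 Building invariance to IDs

We call the construction SELF, for *Self-Evaluated Labelings from Frozen IDs*. Given the bank $I_1,\dots,I_K$ and an ordering network, define

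$$\hat q_G(Z)=\frac1K\,\#\{j:C_\theta(G,I_j)=Z\}.$$

On input $G$, SELF performs three steps.

1. **Propose.** List all $Z$ with $\hat q_G(Z)\ge\varepsilon/4$.
2. **Score.** Run the bank on each listed $Z$, and accept $Z$ if $\hat q_Z(Z)\ge\varepsilon/2$.
3. **Select.** Return the lexicographically first accepted $Z$, or $\bot$ if there is none.

For the returned $Z$, SELF reports the permutations $\sigma_\theta(G,I_j)$ that proposed it, and the positions to which they send each node.

To make predictions, take any GNN-R $h$ and a fixed assignment $I_0=(\mathrm{id},r_0)$. The model $F$ numbers the nodes by their IDs and computes $\kappa_\theta$. On a resolved graph, its graph and node outputs are

$$F(G)=h(\kappa_\theta(G),I_0),\qquad F(G)_v=\frac1{|P_G(v)|}\sum_{i\in P_G(v)}h(\kappa_\theta(G),I_0)_i .$$

On any other graph, it applies a GNN without IDs.

**Corollary 5.1.** Fix a bank for which the conclusion of Theorem 4.2 or 4.4 holds.

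1. For every $\theta$ and $h$, the graph and node outputs of $F$ are ID-invariant on all of $\mathcal G$.
2. If $G$ is resolved and $h$ is ID-invariant on $G$, then $F$ agrees with $h$ on $G$.
3. For every binary-valued $h$ of size $S$, there is an $h'$ of size $\operatorname{poly}(n,b,S)$ with the following property. On each resolved graph where $h$ predicts some label with probability at least $2/3$, the model built from $h'$ always returns that label.

For example, colored graphs of bounded degree have a polynomial-time canonical labeling (Babai and Luks, 1983). Take the ordering network to be a universal circuit of sufficiently large polynomial size. Some weights then resolve all graphs of maximum degree three, a class on which $k$-WL needs $k=\Omega(n)$ (Cai et al., 1992). What SELF adds to the known algorithm is that all other weights are invariant too, so a learned ordering needs no proof of correctness.

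## 6 Consequences for graph canonization

Canonization algorithms cannot simply be raced against one another, because the winner may depend on the input labeling. Theorem 4.2 removes this obstacle. Here we consider graphs without features and programs for a fixed universal machine.

We refer to the following as the *hardness assumption*: some language decidable in time $2^{O(n)}$ needs circuits of size $2^{\Omega(n)}$ for all large $n$.

**Theorem 6.1.** There is an algorithm $U$ with access to one fixed random table such that, with probability at least $0.99$ over the table, both statements hold.

1. $U$ returns a canonical form for every graph of every size.
2. Suppose a randomized program of length $\ell$ is run on a uniform copy of an $n$-node graph $G$. Suppose that, with probability at least $\rho$, it returns within $t$ steps a permutation taking its input to one fixed copy $Z$. Then $U$ halts on every copy of $G$ in time $\operatorname{poly}(n,2^\ell,t,1/\rho)$.

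Under the hardness assumption, a deterministic algorithm with no table satisfies both statements.

In particular, $U$ always runs in quasipolynomial time, by Babai (2019). It runs in polynomial time wherever some fixed canonical labeling program does so on an inverse-polynomial fraction of the labelings.

**Corollary 6.2.** Under the hardness assumption, there is one effectively enumerable family of isomorphism-invariant polynomial-time algorithms with the following property. For every class with a polynomial-time canonical labeling, each polynomial-time graph property agrees on that class with a member of the family.

In the terminology of Gurevich (1988), a single logic then captures polynomial time on all such classes.

## 7 Conclusions

Finite-precision networks with IDs can be made exactly invariant by design, using polynomially many evaluations and a frozen random bank. The resulting model is fully expressive on every graph whose markings the base network separates in expectation with inverse-polynomial margin. For faithful black-box methods, any substantial improvement on averaging already yields a canonical form. At polynomial circuit size, separating a whole graph class through the means of a network with random IDs is the same problem as canonizing it.

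## Appendix A. Proofs

We use Hoeffding's inequality: an average of $m$ independent $[0,1]$-valued variables deviates from its mean by more than $\eta$ with probability at most $2e^{-2m\eta^2}$.

### A.1 Proof of Theorem 3.3

An evaluation with assignment $(\pi',r')$ *visits* the copy $\pi'G$. Given $a\in\{0,1\}^T$, a *simulated run* executes the method and answers every visit to the $i$-th distinct copy by $a_i$.

The ordering network draws $k$ uniformly from $\{0,\dots,T\}$, and draws $a$ uniformly among strings with $k$ ones. It performs a simulated run and returns the node order used in a uniformly chosen evaluation. Now fix $G$ satisfying the hypothesis.

**The variance of one simulated run.** Let the $a_i$ be independent Bernoulli($p$) variables. Write $\mu(p)$ and $V(p)$ for the mean and variance of $Y$, over both $a$ and the method's own IDs. Both are polynomials in $p$. Faithfulness gives $\mu(0)=0$ and $\mu(1)=1$.

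For $0<p<1$, differentiation and Cauchy-Schwarz give

$$|\mu'(p)|=\frac{|\operatorname{Cov}(Y,\sum_i a_i)|}{p(1-p)}\le\sqrt{\frac{T\,V(p)}{p(1-p)}}.$$

Since $\int_0^1(p(1-p))^{-1/2}dp<\sqrt{10}$, integration shows that some $p$ has $V(p)\ge1/(10T)$. Fix this $p$.

**Two runs on one network.** Let $\phi$ assign independent Bernoulli($p$) values to the elements of $\mathcal G$, and put $f(G,(\pi,r))=\phi(\pi G)$. A run on this random network has the law of a simulated run.

Let $Y,Y'$ come from two runs with independent IDs and the same $\phi$. Reveal values of $\phi$ only when they are visited. This couples the two runs with two independent simulated runs, so that they agree unless the simulated runs visit a common copy. Let $c$ be the probability of that event. As outputs lie in $[0,1]$, we get $\mathbb E[YY']\le\mu(p)^2+c$. Hence

$$\frac1{20T}\ge\mathbb E_\phi\operatorname{Var}(Y\mid\phi)=\mathbb E[Y^2]-\mathbb E[YY']\ge V(p)-c,$$

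so $c\ge1/(20T)$.

**A frequent copy.** Let $q_p$ be the law of the copy visited at a uniformly chosen evaluation of a simulated run. A union bound over pairs of evaluations gives

$$c\le T^2\sum_Zq_p(Z)^2\le T^2\max_Zq_p(Z).$$

Thus some $Z$ has $q_p(Z)\ge1/(20T^3)$.

Conditional on $\sum_i a_i=k$, the string $a$ is uniform among those with $k$ ones. For some $k$, the conditional probability of $Z$ is therefore at least $1/(20T^3)$. The ordering network picks this $k$ with probability $1/(T+1)\ge1/(2T)$. Hence $\rho(G)\ge1/(40T^4)$. ∎

### A.2 Proof of Theorem 4.2

For $\theta\in\Theta$, $G,Z\in\mathcal G$ and $v,i\in[n]$, consider the events

$$\{C_\theta(G,I)=Z\}\qquad\text{and}\qquad\{C_\theta(G,I)=Z,\ \sigma_\theta(G,I)(v)=i\}.$$

Call the bank *accurate* if the frequency of each event in the bank is within $\varepsilon/(8n)$ of its probability. There are at most $2n^2|\Theta||\mathcal G|^2$ events. Each violates this condition with probability at most $2\exp(-K\varepsilon^2/(32n^2))$. The bank is therefore accurate with probability at least $1-\delta$. The rest of the proof uses only accuracy.

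Fix $\theta$, and let $q_G(Z)=\Pr_I[C_\theta(G,I)=Z]$. The ordering has the form $\sigma=g(\pi G,r)\,\pi$, so the proposal $\sigma G$ is a function of $(\pi G,r)$. Since $\pi G$ is a uniform copy, $q_G=q_{G'}$ whenever $G'$ is a copy of $G$.

**Invariance.** Define

$$A(G)=\{Z:\ Z\text{ is a copy of }G\text{ and }\hat q_Z(Z)\ge\varepsilon/2\}.$$

This set depends only on the isomorphism class of $G$. Every proposal is a copy of $G$, so every accepted graph belongs to $A(G)$. Conversely, for $Z\in A(G)$,

$$q_G(Z)=q_Z(Z)\ge\frac{\varepsilon}{2}-\frac{\varepsilon}{8}=\frac{3\varepsilon}{8},\qquad\text{and so}\qquad\hat q_G(Z)\ge\frac\varepsilon4. \tag{1}$$

Thus $Z$ is listed and accepted. The accepted set is exactly $A(G)$, which makes $\kappa_\theta$ a partial canonizer.

**Resolution.** If $\rho_\theta(G)\ge\varepsilon$, some copy $Z$ has $q_Z(Z)\ge\varepsilon$. Then $\hat q_Z(Z)\ge7\varepsilon/8$, so $A(G)$ is nonempty.

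**Node positions.** Let $Z=\kappa_\theta(G)\ne\bot$, and let $\alpha$ be an automorphism of $G$. Replacing $(\pi,r)$ by $(\pi\alpha,r)$ preserves the law of $I$ and the proposal, and replaces $\sigma$ by $\sigma\alpha$. Conditional on the proposal being $Z$, the permutation $\sigma$ is therefore uniform over all isomorphisms from $G$ to $Z$.

It follows that $\sigma(v)$ is conditionally uniform on $P_G(v)$. By (1), for each $i\in P_G(v)$, the event $\{C_\theta=Z,\ \sigma(v)=i\}$ has probability at least $3\varepsilon/(8n)$. It thus occurs in an accurate bank. No position outside $P_G(v)$ can occur, so the reported set is exactly $P_G(v)$.

**Cost.** Proposing takes $K$ evaluations and lists at most $4/\varepsilon$ copies. Scoring each takes $K$ more. ∎

### A.3 Proof of Theorem 4.4

Set

$$M=2n^2Q,\qquad\eta=\frac{\gamma}{2M},\qquad m=\left\lceil\frac{\ln(4n^2Q)}{2\eta^2}\right\rceil.$$

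**Rounding.** For an offset $\tau\in\{0,\gamma/M,\dots,(M-1)\gamma/M\}$, let

$$R_\tau(x)=\gamma\lfloor(x+\tau)/\gamma\rfloor.$$

For $x\in[0,1]$, this is a multiple of $\gamma$ in $[0,1]$ within $\gamma$ of $x$.

Call $\tau$ *safe for $x$* if $R_\tau$ is constant on $[x-\eta,x+\eta]$. An offset is unsafe exactly when $(x+\tau-\eta,\,x+\tau+\eta]$ contains a multiple of $\gamma$. These $M$ intervals partition a half-open interval of length $\gamma$. Exactly one offset is therefore unsafe for each $x$.

**The ordering network.** A *seed* is an array of offsets $\tau_{t,j}$ with $t\in[n]$ and $j\in[Q]$. Given weights and a seed, start from the empty tuple $s$. At step $t$, do the following.

1. For each node $v$ outside $s$, run the test on $G_{sv}$. Answer query $j$ by averaging over $m$ fresh ID assignments and applying $R_{\tau_{t,j}}$.
2. Append to $s$ a node $v_t$ with the lexicographically least answer list, breaking ties by ID.

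Return the order $v_t\mapsto t$. This is an ordering network whose string $r$ holds the fresh assignments.

An *ideal run* uses exact means in place of averages and may break ties arbitrarily. Its answer list for a marked graph is valid for that graph and depends only on its isomorphism class. Fix $\theta$ and a graph $G$ on which the test is complete.

**Claim 1.** For a fixed seed, any two ideal runs on copies of $G$ have isomorphic marked graphs after each step. In particular, they produce the same proposal.

We use induction on the step. The unmarked graphs are isomorphic. Suppose $\alpha$ is an isomorphism from $G_s$ to $G'_{s'}$, and the runs next choose $v$ and $v'$. The map $\alpha$ preserves answer lists, so both $v$ and $u=\alpha^{-1}(v')$ attain the least list in $G_s$.

This list is valid for both $G_{sv}$ and $G_{su}$. Completeness gives $G_{sv}\cong G_{su}\cong G'_{s'v'}$. After step $n$, an isomorphism must send $v_t$ to $v'_t$ for every $t$, so the two relabeled graphs are equal.

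**Claim 2.** With probability at least $1/2$, a uniform seed is *good*, meaning that in every ideal run each offset is safe for all means to which it is applied.

Consider the ideal run on $G$ that breaks ties by node number. Offset $\tau_{t,j}$ is applied to at most $n$ means. These are determined by the offsets that precede $(t,j)$ lexicographically, and so are independent of $\tau_{t,j}$. The probability that any offset is unsafe is thus at most $nQ\cdot n/M=1/2$. By Claim 1, every other ideal run meets the same means at each $(t,j)$.

**Claim 3.** For a good seed, the ordering network has $\rho(G)\ge1/2$.

The network forms at most $n^2Q$ averages, each from fresh samples. All are within $\eta$ of their means with probability at least $1-2n^2Qe^{-2m\eta^2}\ge1/2$. On this event, induction over the queries and safety show that every rounded average equals the rounded mean. The run is then ideal, and it produces the single proposal of Claim 1.

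**Combining seeds.** Draw and freeze $J=\lceil\log_2(2|\Theta||\mathcal G|/\delta)\rceil$ independent seeds. By Claim 2 and a union bound, with probability at least $1-\delta/2$, every pair $(\theta,G)$ satisfying completeness has a good seed among them.

Apply Theorem 4.2 with weight set $\Theta\times[J]$, with $\varepsilon=1/2$, and with failure probability $\delta/2$. This gives partial canonizers $\kappa_{\theta,1},\dots,\kappa_{\theta,J}$. They are invariant on all graphs, including those where the test is incomplete or the seed is bad.

Let $\kappa_\theta(G)$ be the first value different from $\bot$ in this list, or $\bot$ if there is none. The selected index is invariant, so $\kappa_\theta$ is a partial canonizer. By Claim 3, it resolves every graph on which the test is complete. The cost is counted in Appendix B. ∎

### A.4 Proof of Theorem 4.5

**(f) implies (c), (d) and (e).** Statement (e) is immediate. The isomorphism to $\kappa(G)$ gives an ordering network with ratio $1$ on the class. For (d), evaluate $f$ once with this order and a fixed string $r_0$, and return the result. It equals $\phi(\kappa(G),r_0)$, so the variance is zero.

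**(e) implies (a) and (b).** The bits of the canonical form give (a) with distance $1$. For (b), query for each bit the probability that it equals $y$. This is $1/2$ if the two canonical forms agree at that bit, and $0$ or $1$ otherwise. Tolerance $1/8$ suffices to find a differing bit. That bit or its negation classifies perfectly.

**(d) implies (c).** Apply Theorem 3.3. Keeping track of the visited copies takes polynomial size.

**(c) implies (f).** Apply Theorem 4.2 and hard-wire an accurate bank.

**Each of (a) and (b) implies (f).** It suffices to construct a polynomial-size statistical test, with inverse-polynomial tolerance, that separates all non-isomorphic pairs in $\mathcal C_{n,b'}$, where $b'=b+\lceil\log_2(n+1)\rceil$. Marked members of $\mathcal C_{n,b}$ lie in $\mathcal C_{n,b'}$, so such a test is complete throughout $\mathcal C_{n,b}$. Theorem 4.4 with a hard-wired bank then gives (f).

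Under (a), query each coordinate with tolerance less than half the guaranteed distance.

Under (b), first fix the learner's seed. When it asks a query $\psi$, our test asks two queries $\psi_0,\psi_1$, obtained by fixing the label to $0$ and to $1$. It passes the average of the two answers to the learner. At the end, it queries the returned classifier $c$.

Suppose one answer list is valid for both $G_0$ and $G_1$. Each value passed to the learner is then within $\gamma$ of

$$\tfrac12\big(\bar\psi_0(G_0)+\bar\psi_1(G_1)\big),$$

so the learner has received admissible answers for this pair. The last answer gives $|\bar c(G_1)-\bar c(G_0)|\le2\gamma$. The accuracy of $c$ is therefore

$$\tfrac12+\tfrac12\big(\bar c(G_1)-\bar c(G_0)\big)\le\tfrac12+\gamma<\tfrac23.$$

Hence the test separates the pair whenever the seed is a successful one for the learner.

Each pair has success probability at least $1/2$. By a union bound, some list of $\lceil2\log_2|\mathcal G_{n,b'}|\rceil+1$ seeds contains a successful seed for every pair. Running the corresponding tests in sequence gives the required test. ∎

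### A.5 Proof of Corollary 5.1

We have $\kappa_\theta(\pi G)=\kappa_\theta(G)$ and $P_{\pi G}(\pi(v))=P_G(v)$. The fallback uses no IDs. This proves the first statement.

If $\sigma G=Z=\kappa_\theta(G)$, then $h(Z,I_0)=h(G,(\sigma,r_0))$ for graph outputs. For node outputs, $h(Z,I_0)_{\sigma(v)}=h(G,(\sigma,r_0))_v$. This proves the second.

For the third, draw $O(\log(2|\mathcal G|))$ ID assignments. By Hoeffding's inequality and a union bound, some such list has the correct majority on every graph in $\mathcal G$ where $h$ has a label of probability at least $2/3$. Let $h'$ compute that majority. ∎

### A.6 Proof of Theorem 6.1 and Corollary 6.2

The algorithm works in stages $N=1,2,\dots$. At stage $N$, the weights are the fewer than $2N$ programs of length at most $\log_2N$. Each is run for $N$ steps with $N$ uniform random bits. If it has not returned a permutation, the identity is used. This defines a family of ordering networks.

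Apply Theorem 4.2 with $\varepsilon=1/N$ and $\delta=1/(300n^2N^2)$, reading the bank for $(n,N)$ from the table. The failure probabilities sum to less than $0.01$. When all banks are accurate, each program at each stage gives a partial canonizer.

The algorithm $U$ returns the first value different from $\bot$, taking stages and programs in a fixed order. This value is invariant. It exists because every ordering network has ratio at least $1/n!$.

A program as in the second statement resolves $G$ once $N\ge\max(2^\ell,t,1/\rho)$. Stage $N$ takes time $\operatorname{poly}(n,N)$, which gives the time bound.

To remove the table, we use the theorem of Impagliazzo and Wigderson (1997). Under the hardness assumption, one can compute in time $\operatorname{poly}(S)$ a list of strings on which every circuit of size $S$ has acceptance frequency within $1/S$ of its acceptance probability.

Generate $\pi$ by sorting $n$ random numbers of $O(\log(2nN))$ bits, breaking ties by index. With a suitable constant, its law is within $\varepsilon/(16n)$ of uniform in total variation. Each event in the definition of accuracy is then decided from the random bits by a circuit of size $\operatorname{poly}(n,N)$. Choose a polynomial $S$ exceeding both this size and $16n/\varepsilon$. The resulting list is an accurate bank, which is all that Appendix A.2 requires.

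For the corollary, enumerate pairs consisting of an integer $k$ and a machine with a polynomial clock. The associated algorithm runs stages $N\le(n+1)^k$. It rejects if they all return $\bot$, and otherwise applies the machine to the canonical form. Every such algorithm is invariant and runs in polynomial time. If a class has a polynomial-time canonical labeling, some $k$ resolves all its members. Taking a machine for the desired property completes the proof. ∎

## Appendix B. Time complexity analysis

Let $\Lambda=\log|\Theta|+n^2+nb+\log(1/\delta)$. In Theorem 4.2, the bank has $K=O(n^2\varepsilon^{-2}\Lambda)$ entries, and SELF makes $O(n^2\varepsilon^{-3}\Lambda)$ network evaluations.

In Theorem 4.4, we have $J=O(\Lambda)$, $K=O(n^2\Lambda)$ and $m=O(n^4Q^2\gamma^{-2}\log(2nQ))$. One ordering takes at most $n^2Qm$ evaluations, so the total is at most $9JKn^2Qm$. The remaining work consists of relabeling, averaging, rounding and comparing graphs, and is polynomial. We have not optimized these bounds.

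## Appendix C. Future work

Three questions remain open. First, Theorem 3.3 treats the network as a black box of arbitrary size. A method that reads the weights might preserve useful predictions on graphs that it cannot canonize. Second, we do not know whether statement (b) of Theorem 4.5 can be weakened to learning from individual examples, which would reduce canonization to isomorphism testing for polynomial-size circuits. Third, our bank is sized to cover all graphs and weights at once, and it would be useful to know how small it can be for trained networks on real data.
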